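\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{Hiding adversarial attacks by Brownian reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adversary inspects a standard normal sample and shifts some of its entries by $\pm a$. Smirnov determined the critical fraction of entries that must be left alone if the attack is to go unnoticed. This note gives a short proof of his theorem. The undetectable attack regards each observation as the endpoint of a Brownian path, and flips the part of the path that precedes its exit from $(-a/2,a/2)$. No theta functions or transition probabilities are needed. The same construction gives the sharp threshold for attacks that shift every entry.
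\end{abstract}

\maketitle

\section{Introduction}\label{intro}

We study the following testing problem from \cite{Smirnov}. A sample $\bX=(X_1,\ldots,X_n)$ of independent $N(0,1)$ variables passes through the hands of an adversary before it reaches a classifier. Having looked at the sample, the adversary may add to it a vector $\bth$ from a prescribed set $\Theta\subset\R^n$. The classifier sees only the outcome $\bX'$ and has to choose between
\[
H_0:\ \bX'=\bX \qquad\text{and}\qquad H_1:\ \bX'=\bX+\bth .
\]
As in \cite{Smirnov}, the adversary may use both $\bX$ and independent randomness to select $\bth$. A test is a Borel set $\Omega\subset\R^n$ on which $H_0$ is accepted. Writing $\gamma$ for the law of $\bX$, its error probabilities are
\[
P(\text{accept } H_1\mid H_0)=1-\gamma(\Omega),\qquad
P(\text{accept } H_0\mid H_1)=P(\bX+\bth\in\Omega).
\]

Let $a>0$. All attacks in this note lie in $\{-a,0,a\}^n$, and the \emph{sparsity ratio} of an attack is the proportion of entries that it does not touch:
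\[
\SR(\bth)=\frac{\#\{i:\theta_i=0\}}{n}.
\]
With $p(x)=(2\pi)^{-1/2}e^{-x^2/2}$, the critical value of this ratio is
\begin{equation}\label{G}
G(a)=\int_{-a/2}^{a/2}\ \sum_{k\in\mathbb{Z}}(-1)^k p(x+ka)\,dx .
\end{equation}
Our aim is a simple proof of the main result of \cite{Smirnov}, which we state with explicit error bounds.

\begin{proposition}[Sparse attacks; Smirnov]\label{t_main}
Let $a>0$, $\varepsilon>0$ and $n\geq 1$.
\begin{enumerate}
\item There is a test such that, against every attack with $\SR(\bth)\leq G(a)-\varepsilon$,
\[
P(\textup{accept } H_1\mid H_0)\leq e^{-n\varepsilon^2/2}
\quad\text{and}\quad
P(\textup{accept } H_0\mid H_1)\leq e^{-n\varepsilon^2/2}.
\]
\item There is an attack, always satisfying $\SR(\bth)<G(a)+\varepsilon$, such that for every test
\[
P(\textup{accept } H_0\mid H_1)+P(\textup{accept } H_1\mid H_0)\geq 1-e^{-2n\varepsilon^2}.
\]
\end{enumerate}
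\end{proposition}

Fixing $a$ and $\varepsilon$ and letting $n\to\infty$ gives \cite[Proposition 1]{Smirnov}.

The difficulty lies in (2). One needs two standard normal variables that coincide with probability $G(a)$ and otherwise differ by exactly $\pm a$. In \S\,\ref{flip} we take them to be
\[
B_1\qquad\text{and}\qquad B_1-2B_\tau\mathbf{1}_{\{\tau\leq 1\}},
\]
where $B$ is a Brownian motion and $\tau$ is its exit time from $(-a/2,a/2)$. The second variable is normal by the reflection principle, and a parity argument gives the probability that the two coincide. Parts (1) and (2) then take one paragraph each, at the start of \S\,\ref{test} and \S\,\ref{attack}. The only other tool is Hoeffding's inequality.

The remainder of those two sections, which Proposition \ref{t_main} does not use, treats an adversary who must shift every entry.

\begin{proposition}[Hypercube]\label{t_cube}
Let $\Theta=\{-a,a\}^n$, where $a=c/\sqrt{\ln n}$ and $c>0$ is fixed.
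\begin{enumerate}
\item If $c>\pi$, there are tests for which both error probabilities tend to $0$ as $n\to\infty$, uniformly over all attacks.
\item If $c<\pi$, there is an attack such that for every test
\[
P(\textup{accept } H_0\mid H_1)+P(\textup{accept } H_1\mid H_0)\geq
1-O\Bigl(n^{\frac12-\frac{\pi^2}{2c^2}}(\ln n)^{1/4}\Bigr).
\]
\end{enumerate}
\end{proposition}

Here (1) is due to Smirnov \cite[Proposition 2]{Smirnov}. He proves (2) for $c<\pi/\sqrt2$, with the larger error term $O(n^{1-\pi^2/(2c^2)})$. Proposition \ref{t_cube} shows that the transition takes place at $c=\pi$.

These statements can be read as volume bounds. An attack can succeed only if $\bX\in\Omega-\Theta$, and an adversary who knows $\Omega$ does succeed on that event by trying the finitely many $\bth\in\Theta$ in turn. Our sets satisfy $\Theta=-\Theta$, so Proposition \ref{t_main} yields the following.

\begin{corollary}
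Let $a>0$ and $\varepsilon>0$.
\begin{enumerate}
\item If $\Theta=\{\bth\in\{-a,0,a\}^n:\SR(\bth)\leq G(a)-\varepsilon\}$, then some Borel set $\Omega$ has $\gamma(\Omega)\geq 1-e^{-n\varepsilon^2/2}$ and $\gamma(\Omega+\Theta)\leq e^{-n\varepsilon^2/2}$.
\item If $\Theta=\{\bth\in\{-a,0,a\}^n:\SR(\bth)<G(a)+\varepsilon\}$, then every Borel set $\Omega$ has $\gamma(\Omega+\Theta)\geq\gamma(\Omega)-e^{-2n\varepsilon^2}$.
\end{enumerate}
\end{corollary}

We now compare the argument with earlier work. The parity test used for (1), and the reduction of (2) to a coupling of two normal variables, are both taken from \cite{Smirnov}. There the coupling is one step of a Markov chain whose transition probabilities are alternating series, and the work lies in showing that these series are probabilities. For the holding probability this is done by locating the complex zeros of a Jacobi theta function; the check for the other transitions is omitted. Up to scaling, the same chain had been found by Liu, Sah and Sawhney \cite[\S\,2]{LSS} for use in online discrepancy. They also point out the parity obstruction. Their verification is complete: it uses the Jacobi triple product for positivity and a computation with the series for stationarity. Aden-Ali \cite{AdenAli} has a more elementary chain with the same steps, but it holds with probability at least $1/3$. Since $G(a)\to0$ as $a\to0$, it does not give the threshold. Thus the existence of the coupling is known, and our contribution is its proof. Because we construct random variables rather than a kernel, there is no positivity to check and no balance equation to solve.

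The Brownian ingredients are classical. Running two paths as mirror images is the reflection coupling of Lindvall and Rogers \cite{LR}, used here to separate the paths rather than to bring them together. The identity $P(\tau>1)=G(a)$ is the two-barrier formula of the method of images \cite[\S\,X.5]{Feller}; we do not assume it, as it drops out of the proof. Sign changes also underlie the attack of Mendelson, Paouris and Vershynin \cite{MPV}, who negate some coordinates of the sample itself. Their result concerns highly symmetric sets $\Theta$, a class that excludes the finite sets considered here. Finally, Huang \cite{Huang} gives a short cosine version of the parity test for the hypercube, which also proves Proposition \ref{t_cube}(1).

\section{Path flipping}\label{flip}

Define the square wave
\[
s(x)=(-1)^k\quad\text{for } ka-\tfrac a2\leq x<ka+\tfrac a2,\quad k\in\mathbb{Z}.
\]
It has three properties, the last of which is the definition \eqref{G} integrated term by term:
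\begin{equation}\label{wave}
s=1 \text{ on } (-\tfrac a2,\tfrac a2),\qquad
s(x\pm a)=-s(x),\qquad
\E\, s(X)=G(a)\ \text{ for } X\sim N(0,1).
\end{equation}

Let $B$ be a standard Brownian motion. The reflection principle \cite[Theorem 2.19]{MP} says that, for any stopping time $\tau$, the process $2B_{\min(t,\tau)}-B_t$ is again a standard Brownian motion. (The reason is that the increments after $\tau$ are symmetric and independent of the past.)

\begin{lemma}\label{coupling}
Let $\tau=\inf\{t\geq 0:|B_t|=a/2\}$, and put
\[
X=B_1,\qquad
Y=\begin{cases}
B_1-2B_\tau & \text{if } \tau\leq 1,\\
B_1 & \text{if } \tau>1.
\end{cases}
\]
Then $Y\sim N(0,1)$, $\ Y-X\in\{-a,0,a\}$, and $P(Y=X)=P(\tau>1)=G(a)$.
\end{lemma}

\begin{proof}
Since $2B_\tau=\pm a$, we have $Y=X\pm a$ when $\tau\leq1$, and $Y=X$ otherwise.

The process $\widetilde B_t=B_t-2B_{\min(t,\tau)}$ is the negative of the reflected path, so it is a standard Brownian motion. It equals $-B$ up to time $\tau$, so it too first leaves $(-a/2,a/2)$ at time $\tau$. Hence $(\widetilde B_1,\tau)$ and $(B_1,\tau)$ have the same law. For every Borel set $A$,
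\[
P(Y\in A)=P(\widetilde B_1\in A,\ \tau\leq1)+P(B_1\in A,\ \tau>1)=P(B_1\in A).
\]
Thus $Y\sim N(0,1)$.

If $\tau\leq 1$, then $s(Y)=-s(X)$. If $\tau>1$, then $Y=X\in(-a/2,a/2)$, and so $s(X)=s(Y)=1$. Therefore
\[
s(X)+s(Y)=2\cdot\mathbf{1}_{\{\tau>1\}}.
\]
Taking expectations and using \eqref{wave} gives $G(a)=P(\tau>1)$.
\end{proof}

\section{Proof of part (1) of Propositions \ref{t_main} and \ref{t_cube}}\label{test}

We use Hoeffding's inequality \cite{Hoeffding} in the following form. If $S$ is a sum of $n$ independent variables, each with values in an interval of length $L$, then each of the events $S\geq\E S+n\varepsilon$ and $S\leq\E S-n\varepsilon$ has probability at most $e^{-2n\varepsilon^2/L^2}$.

\begin{proof}[Proof of Proposition \ref{t_main}(1)]
Take
\[
\Omega=\Bigl\{\bx\in\R^n:\ \frac1n\sum_i s(x_i)>G(a)-\varepsilon\Bigr\}.
\]
By \eqref{wave} and Hoeffding's inequality, $P(\bX\notin\Omega)\leq e^{-n\varepsilon^2/2}$. The sum $s(x_i)+s(x_i+\theta_i)$ vanishes if $\theta_i=\pm a$ and is at most $2$ if $\theta_i=0$. So for every $\bx$ and every admissible $\bth$,
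\[
\frac1n\sum_i s(x_i)+\frac1n\sum_i s(x_i+\theta_i)\leq 2\SR(\bth)\leq 2(G(a)-\varepsilon).
\]
Hence $\bx$ and $\bx+\bth$ cannot both lie in $\Omega$, and $P(\bX+\bth\in\Omega)\leq P(\bX\notin\Omega)$ however $\bth$ is chosen.
\end{proof}

For the hypercube we need the size of $G(a)$. The series in the next proof is obtained in \cite{Smirnov} by Poisson summation.

\begin{lemma}\label{size}
For all $a>0$, $\ \frac{8}{3\pi}e^{-\pi^2/(2a^2)}\leq G(a)\leq\frac4\pi e^{-\pi^2/(2a^2)}$.
\end{lemma}

\begin{proof}
The Fourier series of the square wave,
\[
s(x)=\frac4\pi\sum_{k\geq0}\frac{(-1)^k}{2k+1}\cos\frac{(2k+1)\pi x}{a},
\]
converges in $L^2$ over a period. For $X\sim N(0,1)$, the residue of $X$ modulo $2a$ has a bounded density, so we may take expectations term by term. Since $\E\cos(tX)=e^{-t^2/2}$,
\[
G(a)=\frac4\pi\sum_{k\geq0}\frac{(-1)^k}{2k+1}\,e^{-(2k+1)^2\pi^2/(2a^2)}.
\]
The terms alternate in sign and decrease in size, and the second is at most a third of the first in size.
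\end{proof}

\begin{proof}[Proof of Proposition \ref{t_cube}(1)]
Every attack has $\SR(\bth)=0$, so Proposition \ref{t_main}(1) applies with $\varepsilon=G(a)$. Both errors are at most $e^{-nG(a)^2/2}$. By Lemma \ref{size}, $nG(a)^2\geq(\frac{8}{3\pi})^2\,n^{1-\pi^2/c^2}$, which tends to infinity when $c>\pi$.
\end{proof}

\section{Proof of part (2) of Propositions \ref{t_main} and \ref{t_cube}}\label{attack}

\begin{proof}[Proof of Proposition \ref{t_main}(2)]
The adversary draws standard Brownian motions $W^1,\ldots,W^n$, independent of each other and of $\bX$, and sets
\[
B^i_t=W^i_t-tW^i_1+tX_i,\qquad 0\leq t\leq1 .
\]
These are independent continuous centered Gaussian processes with covariance $(\min(t,u)-tu)+tu=\min(t,u)$. So they are standard Brownian motions on $[0,1]$, and $B^i_1=X_i$. The variable $Y$ of Lemma \ref{coupling} depends only on the path over $[0,1]$; let $Y_i$ be its value for $B^i$. By the lemma, $\bY=(Y_1,\ldots,Y_n)$ has law $\gamma$, the vector $\bY-\bX$ lies in $\{-a,0,a\}^n$, and its number of zero entries is binomial with parameters $n$ and $G(a)$. The attack is
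\[
\bth=\begin{cases}
\bY-\bX & \text{if } \SR(\bY-\bX)<G(a)+\varepsilon,\\
(a,\ldots,a) & \text{otherwise}.
\end{cases}
\]
In both cases $\SR(\bth)<G(a)+\varepsilon$. By Hoeffding's inequality, the second case has probability at most $e^{-2n\varepsilon^2}$. Hence, for every test $\Omega$,
\[
P(\bX+\bth\in\Omega)\geq P(\bY\in\Omega)-e^{-2n\varepsilon^2}=\gamma(\Omega)-e^{-2n\varepsilon^2}.
\]
Adding $1-\gamma(\Omega)$ to both sides completes the proof of Proposition \ref{t_main}.
\end{proof}

On the hypercube, the adversary has to move the entries with $Y_i=X_i$ as well. With probability at least $1-nG(a)$ there are none, which together with Lemma \ref{size} recovers the bound of \cite{Smirnov} for $c<\pi/\sqrt2$. To reach $c<\pi$, we show that moving these entries barely changes the law of the sample.

\begin{proof}[Proof of Proposition \ref{t_cube}(2)]
Take $n$ so large that $a<1$, write $\delta=e^{-\pi^2/(2a^2)}=n^{-\pi^2/(2c^2)}$, and let $C_1,C_2$ denote absolute constants. With $Y_i$ as above, the adversary outputs $X_i'=Y_i$ if $Y_i\neq X_i$, and $X_i'=X_i+a$ otherwise.

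Let $h$ be the density of the measure $A\mapsto P(B_1\in A,\ \tau>1)$. It vanishes outside $(-a/2,a/2)$ and has integral $G(a)\leq 4\delta/\pi$. Passing from $Y_i$ to $X_i'$ translates this part of the normal law by $a$, so the $X_i'$ are independent with density
\[
q(x)=p(x)-h(x)+h(x-a).
\]

To bound $h$, put $t=1-a^2$. The increment $B_1-B_t$ is independent of the path up to time $t$, and its density is at most $1/a$. Thus $P(B_1\in A,\ \tau>1)\leq P(\tau>t)\,|A|/a$, where $|A|$ is Lebesgue measure. Brownian scaling and Lemma \ref{coupling} give $P(\tau>t)=G(a/\sqrt t)$. By Lemma \ref{size}, almost everywhere,
\[
h\leq\frac{G(a/\sqrt t)}{a}\leq\frac{4}{\pi a}\,e^{-\pi^2(1-a^2)/(2a^2)}=\frac{C_1\delta}{a}.
\]
The functions $h(x)$ and $h(x-a)$ live on disjoint intervals, on which $p\geq p(3/2)$. Using $\ln u\leq u-1$, we bound the relative entropy:
\[
D(q\,\|\,p)=\int q\ln\frac qp\leq\int\frac{(q-p)^2}{p}\leq\frac{2}{p(3/2)}\int h^2\leq\frac{C_2\delta^2}{a}.
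\]

Relative entropy adds over independent coordinates. Pinsker's inequality \cite[Lemma 2.5]{Tsybakov} states that $|\mu(\Omega)-\nu(\Omega)|\leq\sqrt{D(\mu\,\|\,\nu)/2}$ for all probability measures $\mu,\nu$ and events $\Omega$. Therefore every test satisfies
\[
|P(\bX'\in\Omega)-\gamma(\Omega)|\leq\sqrt{\frac{C_2\,n\,\delta^2}{2a}}
=O\Bigl(n^{\frac12-\frac{\pi^2}{2c^2}}(\ln n)^{1/4}\Bigr),
\]
which gives the stated bound on the sum of the errors.
\end{proof}

\end{document}
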